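# Burden in Ensemble Logic: Euclidean Windows Approximate Volume, Temporal Windows Cannot Approximate Duration

Claude

*Autonomous unpublished manuscript*

## Abstract

**Objective:** The *burden* of an annotation is the fraction of an observation window that it occupies. We ask whether one formula of Ensemble Logic can estimate burden on records of unbounded complexity.

**Materials and methods:** We consider finite interval ensembles and semi-algebraic regions of the unit cube. The temporal case is analyzed with finite automata. In the spatial case, we construct a finite arithmetic structure from the region itself and apply Ajtai's approximate counting inside it.

**Results:** For every $n\ge2$ and all rational $0\le\alpha<\beta\le1$, one formula of Euclidean Ensemble Logic accepts every semi-algebraic region of $[0,1]^n$ of volume at least $\beta$ and rejects every such region of volume at most $\alpha$. No sampling grid is assumed, and neither the degree nor the number of components is bounded. The underlying theorem is that, in each dimension, volume in the unit cube is first-order definable over the real field up to any fixed additive error. In contrast, no formula of Rational Ensemble Logic separates burden near $0$ from burden near $1$, even when a sampling grid is supplied.

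**Conclusions:** Approximate burden criteria require a new operator over rational time. Over Euclidean space, the existing operators suffice in principle.

## 1. Introduction

Many clinical criteria depend on how much of a record is affected. Seizure burden is the share of a recording spent in seizures, and tumor fraction is the share of a tissue section occupied by tumor. These quantities accumulate over any number of episodes or deposits.

Ensemble Logic (EL; Zhang, 2024) can say that a condition holds at an offset, somewhere in a window, or everywhere in a window. It has no operator for "in most of a window." Zhang et al. (2026) supply two classes of finitely presented models. Their Rational Ensemble Logic (QEL) is interpreted over labeled interval ensembles (LINEs), and their spatial semantics uses semi-algebraic regions with Euclidean balls as windows. The operators act as translation, dilation, and erosion in both settings, and the two closure theorems are parallel.

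We ask whether "most" can be derived from these operators if a margin of error is allowed. The formula must be fixed before the record is seen. It must accept when the burden is at least $\beta$ and reject when it is at most $\alpha$, and it may answer either way in between.

The two settings give opposite answers. Over time the task is impossible for all $0<\alpha<\beta<1$, and over Euclidean space it is possible for all of them. The positive answer is our main result. Its idea is that a set either is nearly exhausted by a few intervals, or has so many intervals that their endpoints support an arithmetic large enough to measure the set.

### 1.1. Contributions

**C1 (Volume over the real field).** In each dimension, a single first-order formula approximates the volume of every semi-algebraic subset of the unit cube within a prescribed additive error (Theorem 2).

**C2 (Arithmetic from endpoints).** From a separated subset of $[0,H]$ with inverse-polylogarithmic density in every initial segment, fixed formulas interpret arithmetic on $H^{\Omega(1)}$ elements (Proposition 1).

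**C3 (Time and space).** Euclidean EL in dimension at least two estimates burden in the unit cube (Theorem 3). QEL does not, and neither does spatial EL with cubical windows and rational constants (Theorem 1 and Corollary 1).

### 1.2. Organization

Section 2 reviews related results, and Section 3 gives the definitions and theorems. Sections 4 and 5 treat temporal and Euclidean windows. Section 6 discusses limitations. The Appendix proves Proposition 1.

## 2. Background

### 2.1. Burden by Example

Let $A\subseteq[0,1]$ be a finite union of intervals. Two special cases are easy.

If $A$ has at most ten components, a first-order formula can name twenty endpoints and add ten lengths. This formula says little about a record with a million short episodes.

If $A$ is a union of cells of a uniform grid, the grid is marked, and multiplication is available, then division by the grid step produces an initial segment of the integers. Ajtai's theorem (Fact 3 below) then estimates the proportion of occupied cells.

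A general record falls under neither case. Its endpoints may be irregular, and its measure may be spread over arbitrarily many length scales.

**Table 1.** Can one formula estimate burden within a small additive error?

| Records | Addition and order | Real field |
|---|---|---|
| Bounded description | Yes, for intervals | Yes (Koiran; Karpinski and Macintyre) |
| Cells of a marked uniform grid | No (Theorem 1) | Yes (from Ajtai) |
| Arbitrary interval unions or semi-algebraic regions | No (Theorem 1) | **Yes (Theorem 2)** |

### 2.2. Temporal Logics and Constraint Databases

*Temporal logics.* The Duration Calculus takes accumulated duration as a primitive (Zhou et al., 1991). For discrete EL, Droste and Zhang (2026) exclude a parity property by circuit lower bounds. That method does not exclude approximate counting, which constant-depth circuits can perform (Ajtai, 1983).

*Fixed families.* Koiran (1995) and Karpinski and Macintyre (1997) use VC dimension to define approximate volume within a fixed definable family of sets. Their formulas depend on the family. Ours depends only on the dimension and the thresholds.

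*Uniform volume operators.* The closest work is that of Benedikt and Libkin (2002), who ask for a single volume formula in a constraint query language and give impossibility results for exact and approximate aggregation. As we recall it, their result on volume excludes every additive error below $1/2$ in the unit cube, over any o-minimal structure. The proof, as we recall it, assumes that constant-depth circuits cannot separate cardinalities below $c_1n$ from those above $c_2n$, and Ajtai's theorem shows that they can. We have not checked this account against the printed proof, and nothing below depends on it.

Theorem 2 shows that the impossibility statement in that form is false over the real field. Theorem 1 confirms it for rational linear constraints by an argument that does not use circuits. We claim no priority for the linear statement itself.

*Defining arithmetic.* Hieronymi (2010) defines the integers from a closed discrete set with a somewhere dense image, by coding information in the approximations to a real number. Fornasiero et al. (2013) and Hieronymi and Miller (2020) connect this phenomenon to metric dimension through quotients of differences. We borrow both ideas. Those theorems are qualitative, whereas we need a finite arithmetic whose size is polynomial in the resolution of the record.

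We also use two-point sampling (Chor and Goldreich, 1989), seeds that work for all translates in the manner of Lautemann (1983), and the coin-tossing race of Freivalds (1981).

## 3. Ensemble Logic and Burden

### 3.1. Syntax and Semantics

We follow Zhang et al. (2026). Point-terms are sums of point constants and variables. Radii are sums of positive constants, positive variables, and norms of point-terms, and must be strictly positive. Formulas are built from labels by Boolean connectives, quantifiers over both sorts, and three operators. At a point $q$:

- $\varphi_u$ holds if $\varphi$ holds at $q+u$;
- $\Diamond_t\varphi$ holds if $\varphi$ holds somewhere in the window of radius $t$ at $q$;
- $\Box_t\varphi$ holds if $\varphi$ holds everywhere in that window.

In QEL, the domain is $\mathbb Q$ and the window is $[q,q+t)$. A LINE assigns to each label a *support* that is a finite union of rational intervals. In $\mathsf{EL}(\mathbb R^n)$, windows are open Euclidean balls and point-variables range over $\mathbb R^n$. We evaluate closed formulas at $0$.

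Write $\mu$ for Lebesgue measure. The *burden* of a label supported in $[0,1]^n$ is the measure of its support. For a LINE, this means the total length of its intervals.

### 3.2. Main Results

**Theorem 1 (Temporal windows).** *Let $\varphi$ be a closed QEL formula over labels $p,g$, and let $\eta>0$. There are two LINEs on which $\varphi$ has the same truth value, although $p$ has burden below $\eta$ in one and above $1-\eta$ in the other. In both, $g$ marks the same uniform grid in $[0,1)$ and the support of $p$ is a union of grid cells.*

Let $\mathrm{FO}(\mathbb R;P)$ be first-order logic over $(\mathbb R,+,\cdot,<,0,1)$ with one additional predicate $P$.

**Theorem 2 (Approximate volume).** *Let $n\ge1$, and let $0\le\alpha<\beta\le1$ be rational. There is a sentence $\Phi$ of $\mathrm{FO}(\mathbb R;P)$, with $P$ of arity $n$, such that for every semi-algebraic $A\subseteq[0,1]^n$,*
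$$\mu(A)\ge\beta\ \Longrightarrow\ (\mathbb R,A)\models\Phi\ \Longrightarrow\ \mu(A)>\alpha .$$
*The same sentence works for every $A\subseteq[0,1]^n$ definable in an o-minimal expansion of the real field.*

**Theorem 3 (Euclidean windows).** *Let $n\ge2$, and let $0\le\alpha<\beta\le1$ be rational. There is a closed formula of $\mathsf{EL}(\mathbb R^n)$ over the single label $p$ with the following property. Whenever the support of $p$ is a semi-algebraic subset of $[0,1]^n$, the formula is true if the burden is at least $\beta$ and false if it is at most $\alpha$.*

### 3.3. Three Classical Facts

Put $[N]=\{0,\dots,N-1\}$. The relation $\mathrm{BIT}(x,i)$ says that the binary digit of $x$ of weight $2^i$ is $1$.

**Fact 1** (Büchi, 1962; Boigelot et al., 1998). If reals are represented by the binary digits of their integer and fractional parts, then $+$, $<$, and $1$ are definable in the monadic second-order logic of $(\mathbb N,<)$. Every set of infinite words definable in that logic is $\omega$-regular.

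**Fact 2** (Immerman, 1999, Theorem 1.17). The structures $([N],<,\mathrm{BIT})$ and $([N],+,\cdot)$ are first-order definable in each other, by formulas independent of $N$.

**Fact 3** (Ajtai, 1993). For rational $0<\alpha<\beta<1$, there is a first-order sentence $\mathrm{Maj}_{\alpha,\beta}$ such that, for all $N$ and $U\subseteq[N]$, it is true in $([N],<,\mathrm{BIT},U)$ if $|U|\ge\beta N$ and false if $|U|\le\alpha N$.

## 4. Temporal Windows

*Proof of Theorem 1.* Unfolding the semantics translates $\varphi$ into a sentence $\Psi$ over $(+,<,1)$ with unary predicates for $p$ and $g$ (Zhang et al., 2026, proof of Lemma 4). On a given record, these predicates are defined by rational linear inequalities. By quantifier elimination for divisible ordered abelian groups, we may therefore evaluate $\Psi$ over $\mathbb R$.

*Records from words.* Let $w$ be a finite word over $\{\mathtt a,\mathtt b\}$. Align its letters with the first $|w|$ binary digits of $x\in[0,1)$, using the expansion that does not end in all ones. Among the maximal runs of equal letters in $w$, the first on which all digits of $x$ are zero *wins*, if there is one.

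Let $A_w$ be the set of $x$ for which an $\mathtt a$-run wins. Let $G_w$ be the set of $x\in[0,1)$ whose digits after position $|w|$ vanish. Then $G_w$ is a uniform grid and $A_w$ is a union of its half-open cells.

Both sets are definable in monadic second-order logic from the padded word $w\#^\omega$. By Fact 1, the words $w$ for which $(A_w,G_w)$ satisfies $\Psi$ form a regular language. Choose $e\ge1$ such that $\mathtt a^e$ and $\mathtt b^e$ are idempotent in its syntactic monoid. For all $t,N\ge1$, the words
$$w=(\mathtt a^{e}\mathtt b^{te})^N,\qquad w'=(\mathtt a^{te}\mathtt b^{e})^N$$
then give the same truth value. They have equal length, so $G_w=G_{w'}$.

*Burdens.* Choose $x$ uniformly. In either word, a long run wins with probability at most
$$2^{-te}\sum_{i\ge0}(1-2^{-e})^i=2^{e-te},$$
and no run wins with probability at most $(1-2^{-e})^N$. For large $t$ and $N$, this gives $\mu(A_w)>1-\eta$ and $\mu(A_{w'})<\eta$. ∎

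**Corollary 1 (Cubical windows).** *Replace the Euclidean norm on $\mathbb R^n$ by the maximum norm. For $0<\alpha<\beta<1$, no EL formula with rational constants has the property stated in Theorem 3.*

*Proof.* The maximum norm is definable from addition and order. On supports $A\times[0,1)^{n-1}$, the formula thus translates into a sentence over $(\mathbb R,+,<,1,A)$. The preceding proof applies to every such sentence. ∎

## 5. Euclidean Windows

Through Section 5.3 and in the Appendix, $A\subseteq[0,1]$ is a finite union of intervals with arbitrary real endpoints.

An object is *definable* if it is given by a formula of $\mathrm{FO}(\mathbb R;P)$ that does not depend on $A$. The formula may have finitely many real parameters, and their values may depend on $A$ in any way. For example, parameters may name both $h$ and $2^h$. The final sentence quantifies all parameters existentially, and its soundness will not rely on their intended values.

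Constants in $O(\cdot)$ are absolute. "Large" refers to a threshold depending only on $\alpha$ and $\beta$. A set is *$\gamma$-separated* if distinct members differ by at least $\gamma$.

### 5.1. Rulers and Sampling

**Definition 1.** Let $h$ be a large integer and $H=2^h$. A *ruler of order $h$* is a $1$-separated set $X\subseteq[0,H]$ such that
$$|X\cap[0,m]|\ge m/h^3\qquad(0<m\le H).$$

Let $\nu(\lambda)$ be the number of components of $A$ of length at least $2^{-\lambda}$.

**Lemma 1 (A ruler from the record).** *If $\lambda$ is a large integer and $\nu(\lambda)\ge2^\lambda/\lambda^2$, then a ruler of order $\lfloor\lambda/2\rfloor$ is definable.*

*Proof.* Put $M=2^\lambda$. Multiplying the left endpoints of these components by $M$ gives a definable $1$-separated set $E\subseteq[0,M-1]$. The function
$$f(u)=|E\cap[0,u)|-u/(2\lambda^2)$$
is lower semicontinuous, so it attains its minimum on $[0,M]$ at some $u_0$. Since $f(u_0)\le f(0)=0$,
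$$M-u_0\ \ge\ |E\cap[u_0,M)|\ \ge\ f(M)-f(u_0)\ \ge\ M/(2\lambda^2)\ \ge\ H .$$
For $m\le H$, minimality gives $|E\cap[u_0,u_0+m)|\ge m/(2\lambda^2)\ge m/h^3$. Take $X=(E-u_0)\cap[0,H]$. ∎

Fix a definable ruler $X$. Let $F_m$ consist of $0$, $1$, and all quotients
$$\frac{x-x'}{y-y'}\in[0,1]\qquad(x,x',y,y'\in X\cap[0,m],\ y\ne y').$$
These sets increase with $m$ and are definable uniformly in $m$.

For a finite set $F\subseteq[0,1]$ containing $0$ and $1$, a *gap* is an interval $[f,f')$ between consecutive members. For $a$ in this gap, put $\pi_F(a)=(a-f)/(f'-f)$.

**Lemma 2 (Fractions).** *For $h^{14}\le m\le H$, we have $|F_m|\le m^5$, and every gap of $F_m$ has length at most $m^{-1/2}$.*

*Proof.* Separation gives $|F_m|\le(m+1)^4+2$. For the gaps we use Dirichlet's argument. Fix $\theta\in[0,1]$. There are at least $m^2/h^6$ pairs $(x,y)$ from $X\cap[0,m]$, and each value $x-\theta y$ lies in $[-m,m]$. Hence two distinct pairs satisfy
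$$|(x-x')-\theta(y-y')|\le4h^6/m<1 .$$
Separation forces $y\ne y'$, and thus $|y-y'|\ge1$. It follows that $\theta$ is within $4h^6/m$ of $F_m$. Finally, $8h^6/m\le m^{-1/2}$. ∎

A *seed* is a pair $(u,v)\in[0,\frac12)^2$. It assigns to each $y\in[0,1]$ the sample point
$$t_y=\pi_{F_H}(u+vy)\in[0,1).$$

**Lemma 3 (Sampling).** *Let $Y\subseteq[0,1]$ be nonempty and $H^{-1/4}$-separated, and let $G\subseteq[0,1)$ be measurable. For a uniformly random seed and every $\delta>0$,*
$$\Pr\left[\ \left|\frac{|\{y\in Y:t_y\in G\}|}{|Y|}-\mu(G)\right|\ge\delta\ \right]=O\!\left(\frac1{\delta^2|Y|}\right).$$

*Proof.* Put $\xi_y=\mathbf 1_G(t_y)-\mu(G)$. For $y\ne y'$, the point $(u+vy,u+vy')$ is uniform on a parallelogram of area $|y-y'|/4$ and perimeter at most $3$.

Partition $[0,1)^2$ into products of two gaps of $F_H$. On each such box contained in the parallelogram, $(t_y,t_{y'})$ is uniform on $[0,1)^2$, so $\xi_y\xi_{y'}$ has mean zero. By Lemma 2, the boxes meeting the boundary have total area $O(H^{-1/2})$. Therefore $|\mathbb E\,\xi_y\xi_{y'}|=O(H^{-1/4})$.

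Since $|Y|\le2H^{1/4}$, the average of the $\xi_y$ has second moment $O(1/|Y|)$. Markov's inequality gives the claim. ∎

### 5.2. Counting Frames

**Definition 2.** A *frame* consists of a number $B\ge1$, a set $Z\subseteq[-1,B]$, and a family of subsets $Z_c\subseteq Z$ indexed by $c\in\mathbb R^2$. With $\delta=1/(100B^2)$, we require:

1. $Z$ has a least element, which is within $\delta$ of $0$. Every element that is not greatest has an immediate successor, at a distance within $\delta$ of $1$.
2. Some $Z_c$ is empty. For all $c$ and all $z\in Z$, some $Z_{c'}$ equals $Z_c\cup\{z\}$.

These conditions are first-order. The first implies that $Z=\{z_0<\dots<z_{b-1}\}$ is finite, with $b\le3B$. We call $b$ the *length* of the frame. The second implies that every subset of $Z$ occurs. We say that $c$ *represents* the number $\sum_{z_i\in Z_c}2^i$.

**Lemma 4 (Arithmetic in a frame).** *Under this representation, fixed formulas interpret $([2^b],<,\mathrm{BIT})$ in every frame of length $b$.*

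*Proof.* We have $|z_i-i|\le b\delta<1/(10b)$. Consequently $i+j=k$ iff $|z_i+z_j-z_k|<\frac12$, and $ij=k$ iff $|z_iz_j-z_k|<\frac12$. By Fact 2, $\mathrm{BIT}$ on the indices is definable, and hence so is the relation "$c$ represents the index of $z$."

Equality and order of represented numbers are equality and lexicographic order of subsets. Finally, $\mathrm{BIT}$ holds of the numbers represented by $c$ and $c'$ iff $c'$ represents the index of a member of $Z_c$. ∎

**Proposition 1 (A frame from a ruler).** *There is an absolute constant $\kappa>0$ such that the following objects are definable from a ruler of large order $h$:*

1. *a frame of length $b\ge\kappa h$;*
2. *an injective partial map $y\colon[2^b]\to[0,1]$ with $H^{-1/4}$-separated range, defined on a proportion $1-O(h^{-8})$ of $[2^b]$.*

*Proof.* See Appendix A. ∎

### 5.3. A Certificate of Burden

We now prove Theorem 2 for $n=1$. Put $\eta=(\beta-\alpha)/8$ and $\ell=\lceil12/(\kappa\eta)\rceil$. Let $\lambda_0$ be a large integer.

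*The sentence.* Take the formulas of Lemma 1 and Proposition 1, together with $\ell$ seeds $(u_j,v_j)$. For the intended parameters, they define partial maps
$$S_j(i)=\pi_{F_H}\bigl(u_j+v_j\,y(i)\bigr)\qquad(1\le j\le\ell).$$
Let $\Phi_1$ assert that, for some values of all the parameters and seeds, the following hold.

(a) The formulas for the frame define a frame, of some length $b$.

(b) The formula for each $S_j$ defines a partial function into $[0,1)$ that depends only on the represented number.

(c) For every $\tau\in[0,1)$, at least $(1-\eta)\ell$ of the sets
$$U_{j,\tau}=\{i\in\operatorname{dom}S_j:(\tau+S_j(i))\bmod1\in A\}\subseteq[2^b]$$
satisfy $\mathrm{Maj}_{\alpha+2\eta,\,\alpha+3\eta}$.

Condition (c) is first-order by Lemma 4, because $\ell$ is fixed and reduction modulo $1$ is applied only to numbers in $[0,2)$.

Let $\Phi_0$ assert that some family of at most $2^{\lambda_0}$ disjoint intervals contained in $A$ has total length greater than $\alpha$. Put $\Phi=\Phi_0\vee\Phi_1$.

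*Soundness.* Clearly $\Phi_0$ implies $\mu(A)>\alpha$. Suppose that (a)–(c) hold for any values of the parameters. By Fact 3, for every $\tau$,
$$\sum_j|U_{j,\tau}|\ \ge\ (1-\eta)\,\ell\,(\alpha+2\eta)\,2^b .$$
Integrate over $\tau\in[0,1)$. Each pair $(j,i)$ with $i\in\operatorname{dom}S_j$ contributes exactly $\mu(A)$ to the left side, and there are at most $\ell2^b$ such pairs. Hence $\mu(A)\ge(1-\eta)(\alpha+2\eta)>\alpha$.

*Choice of scale.* Now suppose $\mu(A)\ge\beta$. Call an integer $k\ge\lambda_0$ *rich* if $\nu(k)\ge2^k/k^2$. Only finitely many integers are rich, since $\nu$ is bounded. Let $\lambda$ be the largest rich integer, or $\lambda_0$ if there is none, and put $M=2^\lambda$.

For $k>\lambda$, the components with length in $[2^{-k},2^{1-k})$ have total length at most $2/k^2$. Thus the components shorter than $1/M$ have total length at most $2/\lambda$. At most $M$ other components exist. If no integer is rich, these witness $\Phi_0$.

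*Choice of seeds.* Otherwise, Lemma 1 and Proposition 1 apply with $h=\lfloor\lambda/2\rfloor$. They give (a) and (b) for all seeds. The range $Y$ of $y$ has at least $(1-\eta)2^b\ge H^\kappa/2$ elements.

Replace each component of length at least $1/M$, with endpoints $e<e'$, by $(e,e'-M^{-2})$. The union $A'$ of these intervals satisfies
$$\mu(A')\ge\beta-2/\lambda-1/M\ge\beta-\eta,\qquad A'+[0,M^{-2})\subseteq A\cap[0,1).$$

Let $\tau_0\in[0,1)$ be a multiple of $M^{-2}$. Call a seed *bad for $\tau_0$* if $(\tau_0+t_y)\bmod1\in A'$ holds for fewer than $(\beta-2\eta)|Y|$ members $y$ of $Y$. By Lemma 3, a random seed is bad with probability at most $H^{-\kappa/2}$.

Choose the $\ell$ seeds independently. The probability that more than $\eta\ell$ are bad for $\tau_0$ is at most $2^\ell H^{-\kappa\eta\ell/2}\le2^\ell H^{-6}$. There are $M^2\le H^5$ values of $\tau_0$. Since $H$ is large, some choice has at most $\eta\ell$ bad seeds for every $\tau_0$.

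Given $\tau\in[0,1)$, round it down to such a $\tau_0$. If seed $j$ is not bad for $\tau_0$, then
$$|U_{j,\tau}|\ge(\beta-2\eta)(1-\eta)2^b\ge(\alpha+3\eta)2^b .$$
Fact 3 now gives (c). This proves Theorem 2 for $n=1$. ∎

### 5.4. Higher Dimensions

Fix an integer $K>3n/(\beta-\alpha)$. For a finite union of intervals $A\subseteq[0,1]$, let $V_1(A)$ be the largest $j/K$, with $0\le j<K$, for which the sentence of Section 5.3 with thresholds $j/K$ and $(j+1)/K$ holds. If there is none, put $V_1(A)=0$. Then
$$0\le\mu(A)-V_1(A)\le2/K .$$

For $A\subseteq[0,1]^d$ with slices $A_x\subseteq[0,1]^{d-1}$, define
$$V_d(A)=\frac1K\sum_{j=1}^{K}V_1\bigl(\{x\in[0,1]:V_{d-1}(A_x)\ge j/K\}\bigr).$$
This value is defined by a formula independent of $A$. If $A$ is semi-algebraic, or definable in any o-minimal expansion of the real field, the displayed subsets of $[0,1]$ are definable in the same structure. They are therefore finite unions of intervals, and the bound for $V_1$ applies to them.

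For a measurable $f\colon[0,1]\to[0,1]$, the quantity $\frac1K\sum_{j=1}^K\mu\{f\ge j/K\}$ lies between $\int f-1/K$ and $\int f$. Fubini's theorem and induction give
$$0\le\mu(A)-V_d(A)\le3d/K .$$
The sentence "$V_n(A)>\alpha$" proves Theorem 2. ∎

### 5.5. Translation into Ensemble Logic

*Proof of Theorem 3.* Suppose first that the support $A$ of $p$ is nonempty. EL has no comparison atoms, so we obtain them from $A$. This extends the device by which Zhang et al. (2026, Proposition 7) express equality.

*Norm comparison.* For point-terms $u,v$, a fresh point-variable $w$, and a fresh positive variable $z$, put
$$\mathrm{Le}(u,v):=\forall z\,\forall w\,\bigl(p_{u+w}\to(\Diamond_{\|v\|+z}\,p)_w\bigr).$$
At $0$, this says that $\operatorname{dist}(x-u,A)\le\|v\|$ for every $x\in A$. It certainly holds if $\|u\|\le\|v\|$.

Conversely, let $u\ne0$. Since $A$ is bounded, we can choose points $x\in A$ at which $\langle x,u\rangle$ approaches its infimum on $A$. Along these points, $\operatorname{dist}(x-u,A)$ tends to $\|u\|$. So $\mathrm{Le}(u,v)$ holds exactly when $\|u\|\le\|v\|$. Equality $u=v$ is then expressed by $\exists w\,(\mathrm{Le}(u+w,0)\wedge\mathrm{Le}(v+w,0))$.

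*The field.* Let $e_1,\dots,e_n$ be the standard basis. The $i$th axis is defined by the conditions $\|u+e_j\|=\|u+(-e_j)\|$ for $j\ne i$. Represent a real number $a$ by $ae_1$. Its copy $ae_i$ is the unique point $u$ of the $i$th axis with $\|u\|=\|ae_1\|$ and $\|u+e_i\|=\|ae_1+e_1\|$. Moreover,
$$c=a^2\iff\|2a\,e_1+(c-1)e_2\|=\|(c+1)e_1\| .$$
Addition and squaring define multiplication and order. The atom $P(a_1,\dots,a_n)$ becomes $p$ displaced by $a_1e_1+\dots+a_ne_n$.

Thus the sentence of Theorem 2 translates into EL. Conjoining $\exists x\,p_x$ makes the result false on the empty support, as required. ∎

## 6. Conclusion

The temporal and Euclidean semantics of EL have parallel closure properties, but they differ on burden. A QEL formula cannot distinguish all nearly empty windows from all nearly full ones. In dimension at least two, Euclidean windows define multiplication, and one formula then estimates the volume of every semi-algebraic region of the unit cube to a prescribed additive accuracy.

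These are results about expressive power. The spatial formulas are far too large for practical use, and we make no claim about exact thresholds or relative error. The temporal obstruction uses records whose complexity depends on the formula, so it does not apply when the number of intervals is bounded in advance. Without such a bound, a temporal phenotype language that is to express burden must go beyond the operators of QEL.

## Appendix A. Proof of Proposition 1

The construction has two stages. First, a real parameter stores $O(\log h)$ approximate real values, at very widely spaced scales. This suffices to define approximate integers and powers of two with indices up to a constant multiple of $h$. Second, those powers supply many closely spaced scales, at which a real parameter stores $\Omega(h)$ bits.

Put $\Lambda=2^{11}$, and let $k$ be the largest integer with $\Lambda^{2k+2}\le h$. Set
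$$B=\Lambda^{2k},\qquad w_j=2^{\Lambda^{k+1+j}}\quad(0\le j\le k).$$
Then $h/\Lambda^4<B\le h/\Lambda^2$, $w_{j+1}=w_j^\Lambda$, and $w_k^\Lambda\le H$. For large $h$, the number $w_0=2^{\Lambda\sqrt B}$ exceeds any fixed power of $h$.

### A.1. Short Sequences

**Lemma 5 (Markers).** *There is a definable set $\{m_0<\dots<m_k\}$ with $w_j\le m_j\le w_j^3$ for all $j$.*

*Proof.* Given $a\in[0,1]$, call $m\in[w_0,H]$ *flagged* if $\operatorname{dist}(a,F_m)\le m^{-10}$. We choose $a$ so that, for every $j$,
$$w_j\text{ is flagged, and no member of }[w_j^3,w_j^{200}]\text{ is flagged.}\tag{A.1}$$

*Choice of $a$.* We use nested intervals, starting from $[0,1]$. At stage $j$, write $w=w_j$ and suppose that the current interval has length at least $3w^{-1/2}$. By Lemma 2, it contains $J=[f,f+w^{-10}]$ for some $f\in F_w$. Every $a\in J$ flags $w$.

For each $\rho=2^iw^3\le w^{200}$ with $i\ge0$, delete from $J$ the closed $\rho^{-10}$-neighborhood of $F_{2\rho}$. A surviving point flags no $m\in[\rho,2\rho]$, so it satisfies (A.1) for this $j$.

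At most $\sum_\rho(2\rho)^5\le64w^{1000}$ intervals are deleted. Their total length is at most $\sum_\rho64\rho^{-5}\le128w^{-15}$. Hence a closed interval of length $w^{-1011}$ survives. Since $w^{-1011}\ge3w^{-\Lambda/2}$, the construction continues.

*Definition of the markers.* Let $m_j$ be the supremum of the flagged numbers in $[w_0,w_j^3]$. We claim that the $m_j$ are exactly the numbers $m\in[w_0,w_k^3]$ satisfying the first-order condition
$$m=\sup\{m'\in[w_0,m^{40}]:m'\text{ is flagged}\}.\tag{A.2}$$

By (A.1), no solution lies in an interval $(w_j^3,w_j^{200}]$. Every remaining $m$ lies in $[w_0,w_0^3]$, where we take $j=0$, or in $(w_{j-1}^{200},w_j^3]$ for some $j\ge1$. Because $200\cdot40\ge3\Lambda$, in each case $w_j^3\le m^{40}\le w_j^{200}$. The right side of (A.2) is then $m_j$, which proves the claim. ∎

For $c\in[0,1)$, write $c[j]=\pi_{F_{m_j}}(c)$. This value is definable from $c$ and the marker $m_j$.

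**Lemma 6 (Stored values).** *For all $v_0,\dots,v_k\in[0,1]$, some $c\in[0,1)$ satisfies $|c[j]-v_j|\le1/w_j$ for every $j$.*

*Proof.* Again use nested intervals, starting from $[0,1)$. Suppose that the interval at stage $j$ has length at least $4m_j^{-1/2}$. By Lemma 2, the gaps of $F_{m_j}$ contained in it have total length at least $2m_j^{-1/2}$. One of them therefore has length at least $m_j^{-6}\ge w_j^{-18}$.

Within this gap, the condition on $c[j]$ holds on an interval of length at least $w_j^{-19}$. For $j<k$, this exceeds $4m_{j+1}^{-1/2}$. ∎

### A.2. Approximate Integers and Powers

**Lemma 7.** *There are a definable set $\{z_0<\dots<z_{B-1}\}$ and a definable map $z_i\mapsto s_i$ such that*
$$|z_i-i|\le h^{-9},\qquad 2^{-i-1}\le s_i\le2^{-i+1}.$$

*Proof.* Put $D=\Lambda^2$, so that $B=D^k$, and let $\theta=h^{-10}$. For $c,c'\in[0,1)$, write $x_j=B\,c[j]$ and $g_j=c'[j]$. Call $(c,c')$ a *computation* if $|x_0|\le\theta$, $2^{-\theta}\le g_0\le2^\theta$, and for every $j<k$ some $d\in[D]$ satisfies
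$$|x_{j+1}-Dx_j-d|\le\theta,\qquad 2^{-\theta}\le\frac{g_{j+1}}{2^{-d}g_j^{D}}\le2^{\theta}.$$
This is a definable condition. Consecutive indices correspond to consecutive markers, $D$ is a fixed integer, and $\theta$ and $2^\theta$ are parameters. The *output* of the computation is $(x_k,g_k)$.

*Every output is accurate.* The successive values of $d$ are the base-$D$ digits of some $i\in[B]$. The errors in $x_j$ and in $\log_2g_j$ are multiplied by $D$ and increased by at most $\theta$ at each step. Hence
$$|x_k-i|,\ \ |\log_2g_k+i|\ \le\ \theta(1+D+\dots+D^k)\le2B\theta\le h^{-9}.$$

*Every $i\in[B]$ occurs.* Write $i$ with $k$ base-$D$ digits, and let $i_j<D^j$ be the number formed by the first $j$ of them. By Lemma 6, store the values $i_j/B$ in $c$ and the values $2^{-i_j}$ in $c'$.

The error in $x_j$ is at most $B/w_0$. Since $i_j<\Lambda^{k+j}$, we have $2^{-i_j}\ge w_j^{-1/2}$, so the relative error in $g_j$ is at most $w_0^{-1/2}$. Both bounds are $o(\theta)$. For large $h$, the pair $(c,c')$ is therefore a computation with output near $(i,2^{-i})$.

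The outputs thus form $B$ clusters. Two outputs lie in the same cluster iff their first coordinates differ by less than $\frac12$. Let $z_i$ and $s_i$ be the infima of the two coordinates over the $i$th cluster. ∎

As in Lemma 4, addition, multiplication, and $\mathrm{BIT}$ on the indices $[B]$ are now definable.

### A.3. Long Words

The number $r=\log_2B$ is an integer. Put
$$L=\lfloor(B-1)/(100r)\rfloor,\qquad b=rL,\qquad\sigma_i=s_{100ri}\quad(1\le i\le L).$$
For large $h$, we have $B/200\le b<B$. Thus $b\ge\kappa h$ with $\kappa=1/(200\Lambda^4)$. Also,
$$\sigma_{i+1}/\sigma_i\le4B^{-100},\qquad1/\sigma_L\le2^B\le H^{1/\Lambda^2}.\tag{A.3}$$

*A net at each scale.* Define
$$X_i=\sigma_i\cdot\bigl(X\cap[0,1/\sigma_i-1]\bigr),\qquad G_i=X_i+[0,\sigma_i)\subseteq[0,1).$$
The ruler conditions give $|X_i|\le1/\sigma_i$ and $\mu(G_i)\ge1/(2h^3)$.

Let $Y_0=h^{-20}\cdot(X\cap[0,h^{20}])$. This set is $h^{-20}$-separated, and $h^{17}\le|Y_0|\le2h^{20}$. Given a seed, call $a\in[0,1)$ *covered at level $i$* if $(a-t_y)\bmod1\in G_i$ for some $y\in Y_0$.

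For fixed $a$ and $i$, apply Lemma 3 to the set $(a-G_i)\bmod1$ with $\delta=1/(2h^3)$. It shows that $a$ is uncovered with probability $O(h^{-11})$. By Fubini's theorem, we can fix one seed for which the uncovered sets of all $L$ levels have total measure $O(h^{-10})$. Define
$$N_i=\{0,1\}\cup\{(x+t_y)\bmod1:x\in X_i,\ y\in Y_0\}.$$

Then $|N_i|=O(h^{20}/\sigma_i)$. If $a$ is covered at level $i$, then $N_i$ meets $(a-\sigma_i,a]$. At least half of any gap longer than $2\sigma_i$ is therefore uncovered. Consequently,
$$\text{the gaps of }N_i\text{ longer than }2\sigma_i\text{ have total length }O(h^{-10}).\tag{A.4}$$

*Digits.* Cut $[0,1)$ at $z_1/B,\dots,z_{B-1}/B$ into $B$ half-open intervals. Let $d_i(a)\in[B]$ be the index of the interval containing $\pi_{N_i}(a)$. If $a$ is uniform in a gap of $N_i$, then $d_i(a)$ is within $h^{-9}$ of uniform in total variation.

The word $W_i(a)=(d_1(a),\dots,d_i(a))$ is a step function of $a$. By (A.3), it has $O(h^{21}/\sigma_i)$ half-open steps.

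Consider the gaps of $N_{i+1}$ that do not lie within a single step of $W_i$. Those of length at most $2\sigma_{i+1}$ have total length $O(h^{21}\sigma_{i+1}/\sigma_i)=O(h^{-10})$. The others have total length $O(h^{-10})$ by (A.4). On every remaining gap, $W_i$ is constant and $d_{i+1}$ is nearly uniform.

It follows that, for uniform $a\in[0,1)$, the law of $W_{i+1}(a)$ is within $O(h^{-9})$ of the law of $W_i(a)$ followed by an independent uniform digit. Summing over the $L\le h$ levels,
$$W_L(a)\text{ is within }O(h^{-8})\text{ of uniform on }[B]^L\text{ in total variation.}\tag{A.5}$$

*The map $y$.* Write each digit with $r$ bits, so that $[B]^L$ is identified with $\{0,1\}^b$ and with $[2^b]$. Each bit of $W_L(a)$ is definable from $a$ and its position. Indeed, arithmetic on $[B]$ recovers from the position the level $i$ and the index $100ri$. Lemma 7 gives $\sigma_i$, which determines $N_i$ and $d_i(a)$, and $\mathrm{BIT}$ extracts the required bit.

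Put $\gamma=H^{-1/4}$. Call a word *good* if $W_L$ takes that value throughout some interval $[a,a+\gamma)\subseteq[0,1)$, and let $y$ send the word to the least such $a$. This map is definable. Distinct words give disjoint intervals, so $y$ is injective and its range is $\gamma$-separated.

By (A.3), $W_L$ has at most $H^{1/8}$ steps. The steps shorter than $\gamma$ therefore have total length at most $H^{-1/8}$. By (A.5), all but a proportion $O(h^{-8})$ of the words are good. This proves assertion 2.

*The frame.* Take the number $B$ and the set $Z=\{z_0,\dots,z_{b-1}\}$. Condition 1 of Definition 2 holds because $2h^{-9}\le1/(100B^2)$.

For $c=(a,a')\in[0,1)^2$, let $Z_c$ consist of those $z_j$ for which $W_L(a)$ and $W_L(a')$ differ in bit $j$. For all other $c$, let $Z_c$ be empty. More than half of the words in $\{0,1\}^b$ are values of $W_L$, so the set of values meets each of its translates under bitwise addition modulo $2$. Every word is thus the sum of two values, and every subset of $Z$ is some $Z_c$. This gives condition 2 and proves assertion 1. ∎
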